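# On the Price of Memoryless Sensors in Limited Communication Decentralized Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a limited communication estimation scheme, each sensor holds one scalar, sends it to its neighbors, and must recover the state of the plant and of all sensors. We ask how much more the cheapest communication graph costs when the sensors are memoryless, i.e., cannot use their own previous scalar in the update. We assume at least three sensors and symmetric link costs that satisfy the triangle inequality. If every eigenvalue of the plant has geometric multiplicity one, the worst-case cost ratio is exactly $7/6$ for invertible plants and exactly $2$ for singular plants. This holds whether a sensor reads its own scalar or those of its in-neighbors. For arbitrary observable plants of nullity $\nu$ and sensors that read their in-neighbors, the worst-case ratio lies between $\nu$ and $\nu+30$, provided a memoryless design exists. It is at most $30$ if these sensors can also read their own scalar. All lower bounds hold in the Euclidean plane.

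## I. Introduction

Alexandru, Pequito, Jadbabaie and Pappas [1] proposed a decentralized estimation scheme in which sensors exchange only scalars, and each sensor recovers the joint state of the plant and the network in finite time. In [2], they extended it to memoryless sensors and to radio sensors that cannot tell their neighbors apart. They also formulated the design of a cheapest communication graph as an integer program. Related minimum cost design problems appear in [3], [4].

In the formulation of [2], memory is a self-loop, and it is removed by giving self-loops infinite cost. Every instance thus has two optimal values, one with memory and one without. Their ratio measures what memory is worth in communication cost, and we call it the *price of memorylessness*. To our knowledge, it has not been studied.

The closest results come from metric network design. Monma, Munson and Pulleyblank [5] showed that a cheapest tour costs at most $4/3$ times a cheapest two-connected network. This bounds the price by $4/3$ whenever a directed ring is a valid memoryless design, which can fail for singular plants. Schalekamp, Williamson and van Zuylen [6] proved a $10/9$ bound for 2-factors against the subtour relaxation, but a 2-factor need not be connected.

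Call a plant *cyclic* if all its eigenvalues have geometric multiplicity one. For metric costs and at least three sensors, our contributions are the following. (*i*) For invertible cyclic plants, the worst-case price is exactly $7/6$, in both sensor models of [2]. (*ii*) For singular cyclic plants, it is exactly $2$, in the same two models. (*iii*) For arbitrary plants of nullity $\nu$ and sensors that discern their neighbors, it lies between $\nu$ and $\nu+30$ over the instances that admit a memoryless design. It drops to at most $30$ if a sensor may also read its own scalar, still without using it in the update.

## II. Problem Statement

Consider a real plant and a set $V$ of $m\ge3$ sensors:
$$x[k+1]=Ax[k],\qquad y_i[k]=c_i^\intercal x[k],\quad i\in V.$$
The matrix $C$ has rows $c_i^\intercal$. The pair $(A,C)$ is fixed and observable, and $\nu=\dim\ker A$.

A *communication graph* $G$ is a digraph on $V$, possibly with loops, where $j\to i$ means that $j$ transmits to $i$. Let $N_i$ be the set of in-neighbors of $i$. A matrix $W$ is *on* $G$ if $w_{ij}=0$ for $j\notin N_i$. The scalars of the sensors evolve as
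$$z[k+1]=Wz[k]+Cx[k].$$
Sensor $i$ reads $y_i$ and the entries $z_{J_i}$, where $J_i$ is given by one of three models:

- **R** (radio): $J_i=\{i\}$;
- **D** (discerning): $J_i=N_i$;
- **D⁺** (discerning and self-reading): $J_i=N_i\cup\{i\}$.

Models R and D are those of [2]. Models D and D⁺ coincide when all loops are present.

We call $G$ *feasible* if, for some real $W$ on $G$, the state $(x,z)$ is observable from every single sensor. Adding arcs preserves feasibility, since they may be given weight zero.

The link costs $\Omega_{ij}$ are *metric*: they are finite, nonnegative and symmetric, they satisfy the triangle inequality, and $\Omega_{ii}=0$. Sensors may share a location, but not all costs are zero. Let $\Omega(G)$ be the total cost of the arcs of $G$, and define
$$\mathrm{OPT}=\min_{G\text{ feasible}}\Omega(G),\qquad \mathrm{OPT}_0=\min_{G\text{ feasible and loopless}}\Omega(G).$$

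*Problem 1:* Determine the supremum of $\mathrm{OPT}_0/\mathrm{OPT}$ over cyclic plants.

*Problem 2:* Determine how this supremum grows when the plant is arbitrary.

## III. Terminology and Previous Results

For $X\subseteq V$, let $N(X)=\bigcup_{i\in X}N_i$, and let $N^+(X)$ be the union of the out-neighborhoods. A subscript, as in $N_G(X)$, specifies the graph. A *cycle cover* is a spanning union of disjoint directed cycles, where loops and cycles of length two are allowed.

**Lemma 1** ([2, Lemma 2]). If $G$ is strongly connected and has a cycle cover, then for almost all $W$ on $G$, the pair $(W,e_i^\intercal)$ is observable for every $i$. ⋄

Almost all such $W$ are also invertible, since the monomials of $\det W$ correspond to the cycle covers.

Let $\tau$ be the least cost of a 2-edge-connected undirected multigraph on $V$. Forgetting directions shows that every strongly connected digraph on $V$ costs at least $\tau$.

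**Lemma 2** ([5], [7]). The cost $\tau$ is attained by a simple 2-vertex-connected graph whose degrees are all two or three. Some Hamiltonian cycle costs at most $4\tau/3$. ⋄

**Lemma 3** ([8]; see [6, Lemma 3.1]). An edge-weighted 2-edge-connected cubic multigraph has a perfect matching carrying at most one third of the total weight. ⋄

We also use Hall's theorem and three other classical results [9].

- *Robbins:* a 2-edge-connected multigraph has a strongly connected orientation.
- *Whitney:* a 2-vertex-connected graph can be built from any one of its cycles by successively adding *ears*, i.e., paths with two distinct old endpoints and new interior vertices.
- *Rado:* one can choose linearly independent vectors, one from each of finitely many subspaces $L_j$, if and only if $\dim\sum_{j\in Z}L_j\ge|Z|$ for every index set $Z$.

## IV. Feasibility Analysis

Since $(A,C)$ is a numerical pair, we derive the conditions we need from the Popov–Belevitch–Hautus (PBH) test.

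For an eigenvalue $\lambda$ of $A$, let $U_\lambda=C\ker(A-\lambda I)\subseteq\mathbb C^m$. By observability, $C$ is injective on this eigenspace. We say that $W$ *passes* $(\lambda,i)$ if the system
$$u\in U_\lambda,\qquad(\lambda I-W)z=u,\qquad u_i=0,\qquad z_{J_i}=0\tag{1}$$
has only the solution $u=z=0$. We say that $G$ *passes* $\lambda$ if, for each $i$, some complex $W$ on $G$ passes $(\lambda,i)$. Passing is a full-rank condition, so in that case almost every real $W$ on $G$ passes $(\lambda,i)$ for all $i$. Adding arcs preserves this property.

**Lemma 4.** (a) A feasible graph is strongly connected and passes every eigenvalue of $A$. In models R and D, it also has a cycle cover.

(b) In every model, a strongly connected graph that has a cycle cover and passes every eigenvalue of $A$ is feasible. ⋄

*Proof.* (a) A nonzero solution of (1) gives an eigenvector of the joint system that is invisible to sensor $i$. If there is no path from $j$ to $i$, the initial state $(0,e_j)$ is invisible to $i$. This proves the first statement.

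If there is no cycle cover, Hall's theorem gives a set $Z$ with $|N^+(Z)|<|Z|$. Every $W$ on $G$ then has a nonzero kernel vector $z$ supported in $Z$. In model D, the state $(0,z)$ is invisible to any $i\notin N^+(Z)$. In model R, it is invisible to any $i\notin Z$, and $Z\ne V$ because $N^+(V)=V$.

(b) Choose an invertible real $W$ that satisfies Lemma 1 and passes all pairs $(\lambda,i)$. Suppose that an eigenvector $(x,z)$ with eigenvalue $\lambda$ is invisible to $i$. By (1), $\lambda$ is not an eigenvalue of $A$. Hence $x=0$, $Wz=\lambda z$ and $\lambda\neq0$. We have $z_i=0$, either because $i\in J_i$ or by row $i$ of $Wz=\lambda z$. This contradicts Lemma 1, so the PBH test holds. ∎

The tests at nonzero eigenvalues do not depend on memory in the cases we consider.

**Lemma 5.** Let $\lambda\ne0$ be an eigenvalue of $A$.

(a) If $\dim U_\lambda=1$, every strongly connected graph passes $\lambda$.

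(b) In models D and D⁺, if a graph with all loops passes $\lambda$, it still does after its loops are deleted. ⋄

*Proof.* Since $\lambda\ne0$, system (1) forces $z_i=0$ in every model.

(a) Let $v$ span $U_\lambda$. Take a shortest path from the support of $v$ to $i$, with first vertex $s$ and $\ell\ge0$ arcs. Give its arcs weight one and all other arcs weight zero. Then $W$ is nilpotent, and $u=\alpha v$ yields $z_i=\alpha v_s/\lambda^{\ell+1}$. Thus $\alpha=0$ and $z=0$.

(b) Choose $W$ passing $(\lambda,i)$ with $w_{jj}\ne\lambda$ for all $j$. Let $W_d$ be its diagonal part, and put $\Delta=I-W_d/\lambda$ and $W'=(W-W_d)\Delta^{-1}$. Then $W'$ is on the loopless graph and $\lambda I-W=(\lambda I-W')\Delta$. A solution $(u,z)$ of (1) for $W'$ has $z_i=0$, so $(u,\Delta^{-1}z)$ is a solution for $W$ and must vanish. ∎

For the eigenvalue zero, fix an $m\times\nu$ matrix whose columns form a basis of $U_0$. Let $r(X)$ be the rank of its rows indexed by $X$, and write $r(i)=r(\{i\})$. Since $\nu\le r(X)+m-|X|$, we have
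$$|X|+\nu-r(X)\le\min\{m,\ |X|+\nu\}.\tag{2}$$

**Lemma 6.** Let $\nu\ge1$. In models D and D⁺, a graph passes $0$ if and only if
$$|N(X)\cup J_i|\ \ge\ |X|+\nu-r(X)\qquad\text{whenever } i\in X\subseteq V.\tag{3}$$
⋄

*Proof.* Since $N_i\subseteq J_i$, the equation $u_i=0$ in (1) is redundant. Thus $W$ passes $(0,i)$ exactly when its columns outside $J_i$ are independent modulo $U_0$. Column $j$ is an arbitrary vector supported on $N^+(\{j\})$. The vectors supported on $V\setminus X$ span a space of dimension $d(X)=m-|X|+r(X)-\nu$ modulo $U_0$. By Rado's theorem, a suitable $W$ exists if and only if
$$d\big(V\setminus N^+(Z)\big)\ge|Z|\qquad\text{for all }Z\subseteq V\setminus J_i.\tag{4}$$

Given such a $Z$, the set $X=V\setminus N^+(Z)$ contains $i$, and $N(X)\cup J_i$ is disjoint from $Z$. Hence (3) implies (4). Conversely, given $X\ni i$, put $Z=V\setminus(N(X)\cup J_i)$. Then $N^+(Z)\subseteq V\setminus X$, so (4) gives $d(X)\ge|Z|$, which is (3). ∎

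For $\nu=1$ we use a certificate that works in every model. It is modeled on the description of bipartite graphs of positive surplus by forests [10]. A loopless, strongly connected digraph on a set $S\ni s$ is *paired with root $s$* if each $i\in S\setminus\{s\}$ has a designated pair $P_i$ of in-neighbors, and these $|S|-1$ pairs are the edges of a spanning tree on $S$.

**Lemma 7.** Let $A$ be cyclic and singular, let $v$ span $U_0$, and let $v_s\ne0$. Every paired graph on $V$ with root $s$ is feasible. ⋄

*Proof.* In each row $i\ne s$ of $W$, put the weights $1$ and $-1$ on $P_i$. In row $s$, put weight $1$ on one in-neighbor. Set all other weights to zero. The rows other than $s$ annihilate exactly the constant vectors. Hence $W$ is invertible and $W\mathbf 1=e_s$. In particular, the graph has a cycle cover.

Obtain $W_t$ by multiplying all rows other than $s$ by $t$. Then $W_t^{-1}v\to v_s\mathbf 1$ as $t\to\infty$. For large $t$ this vector has no zero entry, so $W_t$ passes $(0,i)$ for every $i$. Lemmas 5(a) and 4(b) finish the proof. ∎

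**Lemma 8.** Consider a paired graph on $S$ with root $s$ and $|S|\ge3$. Let $a\in S$ and $b\notin S$. There is a paired graph on $S\cup\{b\}$ with root $s$ whose cost is larger by at most $3\Omega_{ab}$ if $a\ne s$, and by at most $4\Omega_{ab}$ if $a=s$. ⋄

*Proof.* Replacing an arc incident with $a$ by the two-arc detour through $b$ costs at most $2\Omega_{ab}$ and preserves strong connectivity.

Suppose $a\ne s$. Write $P_a=\{j,l\}$ so that deleting this tree edge leaves $a$ in the component of $l$. Replace $j\to a$ by $j\to b\to a$, and add $a\to b$. Set $P_b=\{j,a\}$ and $P_a=\{b,l\}$.

Suppose $a=s$. Choose an in-neighbor $j$ of $s$, and let $P_t=\{s,l\}$ be the first edge of the tree path from $s$ to $j$. Replace $j\to s$ by $j\to b\to s$, and $s\to t$ by $s\to b\to t$. Set $P_b=\{j,s\}$ and $P_t=\{b,l\}$.

In both cases, $P_b$ reconnects the two parts of the old tree, and $\{b,l\}$ attaches $b$ as a leaf. ∎

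## V. Main Results

The first two theorems solve Problem 1 in models R and D.

**Theorem 1.** In models R and D, with metric costs, every cyclic invertible plant satisfies
$$\mathrm{OPT}_0\le\tfrac76\,\mathrm{OPT}.$$
The constant cannot be lowered, even for Euclidean distances in the plane. ⋄

*Proof.* (*Upper bound*) By Lemma 4(a), $\mathrm{OPT}\ge\tau$. By Lemmas 4(b) and 5(a), it suffices to build a loopless, strongly connected graph with a cycle cover and cost at most $7\tau/6$.

Let $\Gamma$ be the graph of cost $\tau$ from Lemma 2. If it is a cycle, orient it. Otherwise, it is a subdivision of a 2-edge-connected cubic multigraph. By Lemma 3, this multigraph has a perfect matching whose edges correspond to paths of $\Gamma$ of total cost at most $\tau/3$. The other edges of $\Gamma$ form disjoint cycles, which cover all vertices except the interior vertices of these paths.

On each of these paths, the odd-numbered edges cover all interior vertices, and so do the even-numbered edges. Duplicate the cheaper of the two classes. This costs at most $\tau/6$ in total.

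Let $F$ consist of the disjoint cycles and both copies of every duplicated edge. Every vertex has positive even degree in $F$. Shortcut an Euler tour of each component of $F$ to a directed cycle through its vertices. This gives a loopless cycle cover of cost at most that of $F$.

Contracting the components of $F$ in $\Gamma$ leaves a single vertex or a 2-edge-connected multigraph, whose edges lie outside $F$. Orient these edges by Robbins' theorem and add them to the cycle cover. The result is strongly connected and costs at most $\tau+\tau/6$.

(*Lower bound*) Let $q$ be a large integer and $L=q^2$. Place sensors in three rows, at the points $(t,bq)$ with $t=0,\dots,L$ and $b=0,1,2$. Take any cyclic invertible plant. The three rows and the two vertical sides form a 2-edge-connected graph. Orienting it and adding all loops gives $\mathrm{OPT}\le3L+4q$.

Let $H$ be feasible and loopless. We claim that
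$$\Omega(H)\ge\tfrac72(L-1-16q).\tag{5}$$
We may assume $\Omega(H)\le4L$. Then $H$ has at most $4q$ *cross arcs*, i.e., arcs between different rows. Let $f(t)$ count the arcs whose horizontal projection covers the gap $(t,t+1)$. Then $\Omega(H)\ge\sum_tf(t)$.

Call a gap *broken* in a row if no arc within that row covers it. The broken gaps cut the rows into pieces. By strong connectivity, each piece is entered by a cross arc, so at most $4q$ gaps are broken in some row. Call $t\in\{1,\dots,L-1\}$ *clean* if neither adjacent gap is broken in any row and no cross arc has an endpoint with abscissa $t$. At least $L-1-16q$ values are clean.

For clean $t$, both $f(t-1)$ and $f(t)$ are at least three. Suppose both equal three. Each of the two gaps is then covered by exactly one arc in each row, and by no other arc. Fix a cycle cover of $H$, which exists by Lemma 4(a). Each sensor with abscissa $t$ meets two distinct arcs of the cover, both within its row, so one of them covers each gap. The cycle cover therefore crosses the vertical line at $t+\frac12$ exactly three times. This is impossible, because cycles cross it an even number of times.

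Thus $f(t-1)+f(t)\ge7$ for every clean $t$, and summing gives (5). Letting $q\to\infty$ completes the proof. ∎

**Remark 1.** The use of a perfect matching of a cubic graph to select patterns of doubled edges follows [6]. The patterns there also delete edges, whereas ours keep the undoubled edges for connectivity. Three long parallel paths are the classical extremal example for the $4/3$ bound of [5]. ⋄

**Theorem 2.** In models R and D, with metric costs, every cyclic singular plant satisfies
$$\mathrm{OPT}_0\le2\,\mathrm{OPT}.$$
The constant cannot be lowered, even for Euclidean distances in the plane. ⋄

*Proof.* (*Upper bound*) Choose $s$ as in Lemma 7. It suffices to build a paired graph on $V$ with root $s$ and cost at most $2\tau$. Decompose the graph of cost $\tau$ from Lemma 2 into a cycle through $s$ followed by ears. Regard the cycle as a closed ear attached to $\{s\}$. We extend the paired graph one ear at a time, paying at most twice the cost of each ear.

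Let the ear be $a_0,a_1,\dots,a_{p+1}$, where $a_1,\dots,a_p$ are new. Let $\ell_t$ be the cost of the edge $a_ta_{t+1}$, and let $L=\sum_{t=0}^p\ell_t$. If $p=0$, do nothing. If $p=1$, the ear is not the initial cycle. Lemma 8 then inserts $a_1$ at the nearer endpoint, for at most $4\min(\ell_0,\ell_1)\le2L$.

For $p\ge2$, define the *basic extension* as follows. For $1\le t\le p$, set $P_{a_t}=\{a_{t-1},a_{t+1}\}$ and add the two corresponding arcs into $a_t$. Also add $a_p\to a_{p+1}$. This costs $2L-\ell_0$. It preserves strong connectivity, since it contains the path $a_0\to\dots\to a_{p+1}$. The new pairs form two paths, one on the even indices and one on the odd indices.

*Case 1: $p$ is even.* Each of the two paths contains exactly one old vertex. Hence the pairs form a spanning tree, and the basic extension suffices.

In the remaining cases $p\ge3$ is odd. Both ends of the even path are then old, while the odd path contains no old vertex.

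*Case 2: the ear is closed.* In the basic extension, change $P_{a_p}$ from $\{a_{p-1},s\}$ to $\{a_{p-1},a_1\}$, replacing the arc $s\to a_p$ by $a_1\to a_p$. The pairs now form a tree, and the forward path is intact. The cost rises by at most $\ell_0$, so it is at most $2L$.

If the ear is not closed, number it so that $a_0\ne s$.

*Case 3: $\ell_1\le\ell_0$.* In the basic extension, change $P_{a_3}$ from $\{a_2,a_4\}$ to $\{a_1,a_4\}$, replacing $a_2\to a_3$ by $a_1\to a_3$. This cuts the even path and attaches the odd one, so the pairs form a tree. Strong connectivity follows from the path $a_0\to a_1\to a_3\to a_4\to\cdots$ and the two arcs between $a_1$ and $a_2$. The cost is at most $2L-\ell_0+\ell_1\le2L$.

*Case 4: $\ell_1>\ell_0$.* Insert $a_1$ at $a_0$ by Lemma 8, and apply Case 1 to the ear $a_1,\dots,a_{p+1}$. The cost is at most $3\ell_0+2(L-\ell_0)-\ell_1\le2L$.

(*Lower bound*) Place the sensors at the vertices of a regular $m$-gon with unit sides. Take any cyclic plant with $U_0=\operatorname{span}(e_s)$, for instance $A=0\in\mathbb R^{1\times1}$ and $C=e_s$.

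On the directed polygon with all loops, put weight $-1$ on the loops, weight $1$ on the Hamiltonian path starting at $s$, and weight zero on the remaining arc. This $W$ is invertible and $W\mathbf 1=-e_s$, so the graph passes $0$. Lemmas 4(b) and 5(a) give $\mathrm{OPT}\le m$.

Now let $H$ be feasible and loopless. By Lemma 4(a), we can choose an invertible $W$ on $H$ that passes every $(0,i)$ and has nonzero weights on all arcs. Put $z=W^{-1}e_s$. By (1), $z_{J_i}\ne0$ for all $i\ne s$.

Suppose that $i\neq s$ has only one in-neighbor $j$. Row $i$ gives $z_j=0$. In model D this is impossible. In model R it forces $j=s$, and invertibility allows at most one such row. Hence $H$ has at least $2m-1$ arcs in model D, and at least $2m-2$ in model R. Every arc costs at least one, so the ratio is at least $2-2/m$. ∎

**Remark 2.** Symmetry of the costs is needed in both theorems. Take sensors $a$, $b$ and $m-2$ others. Use shortest-path costs in the digraph with an arc $a\to b$ of length one and arcs $b\to i\to a$ of length zero for every other sensor $i$. This digraph with all loops is feasible for a scalar plant measured at one sensor, so $\mathrm{OPT}=1$. In a loopless cycle cover, all but at most two arcs cost one. Hence $\mathrm{OPT}_0\ge m-2$. ⋄

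We now turn to Problem 2, where no assumption is made on the spectrum.

**Theorem 3.** Let $(A,C)$ be any observable plant of nullity $\nu$, and let the costs be metric.

(a) In model D, if some loopless graph is feasible, then $\mathrm{OPT}_0\le(\nu+30)\,\mathrm{OPT}$. Such a graph exists whenever $m\ge\nu+2$.

(b) In model D⁺, $\mathrm{OPT}_0\le30\,\mathrm{OPT}$.

Moreover, for each $\nu\ge1$ there is an instance of model D in the Euclidean plane, with nullity $\nu$, such that $\nu\,\mathrm{OPT}\le\mathrm{OPT}_0<\infty$. ⋄

*Proof.* (*Upper bounds*) The complete graph with loops passes every eigenvalue, since $J_i=V$. By (2), the complete loopless graph satisfies (3) in model D⁺, and also in model D when $m\ge\nu+2$. It is then feasible by Lemmas 4–6. Since adding arcs preserves feasibility, the complete loopless graph is feasible under the hypotheses of both (a) and (b).

Add all loops to an optimal graph, and let $G$ be its loopless part. Then $\Omega(G)=\mathrm{OPT}$. The graph $G$ is strongly connected and, by Lemma 5(b), passes every nonzero eigenvalue. It remains to extend $G$ to a cheap loopless graph $H$ that has a cycle cover and satisfies (3).

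Suppose first that $\nu\le5$. Take the Hamiltonian cycle of Lemma 2, and give each sensor arcs from its $h=\min(\nu+1,m-1)$ predecessors. These arcs contain a cycle cover and cost at most $\frac{h(h+1)}2\cdot\frac43\tau\le28\,\Omega(G)$. If $h=m-1$, the graph is complete. Otherwise, $N(X)$ contains $\nu+1$ consecutive cyclic shifts of $X$. Each further shift enlarges their union until it equals $V$, so $|N(X)|\ge\min(m,|X|+\nu)$ for nonempty $X$. By (2), condition (3) holds, and $\Omega(H)\le29\,\Omega(G)$.

From now on, let $\nu\ge6$. Lemma 6, applied to $G$ with all loops, gives
$$|N_G(X)\setminus X|\ge\nu-r(X)\qquad\text{for all }X\ne\emptyset.\tag{6}$$
In particular, every sensor has at least $\nu-1$ in-neighbors in $G$.

*Step 1: forming groups.* Let $q=\lceil\nu/2\rceil+2$, so that $q\le\nu\le m$. Let $\rho_i$ be the distance from $i$ to its $(q-1)$-th nearest other sensor. At least $\nu-q+1$ arcs of $G$ entering $i$ cost $\rho_i$ or more. Hence
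$$\sum_i\rho_i\le\frac{\Omega(G)}{\nu-q+1}.$$

We use a standard clustering from facility location [11]. Scan the sensors in nondecreasing order of $\rho_i$, and make $i$ a center unless an earlier center lies within $2\rho_i$ of it. Assign each sensor $i$ to a nearest center, which is within $2\rho_i$ of it. Two centers $p,p'$ are more than $2\max(\rho_p,\rho_{p'})$ apart. Thus $p$ receives all sensors within distance $\rho_p$, and there are at least $q$ of them.

Split the sensors of each center into *groups* of sizes between $q$ and $2q-1$. Within a group, $\Omega_{ij}\le2\rho_i+2\rho_j$. The complete loopless digraphs on the groups therefore cost at most
$$8(q-1)\sum_i\rho_i\le\frac{8(\lceil\nu/2\rceil+1)}{\lfloor\nu/2\rfloor-1}\,\Omega(G)\le20\,\Omega(G).$$

Let $H_0$ consist of these digraphs, $G$, and the reverse of $G$. It is symmetric, has a cycle cover, and costs at most $22\,\Omega(G)$. Let $\Gamma_i$ be the set of neighbors of $i$ in $H_0$, and let $\bar\Gamma_i=\Gamma_i\cup\{i\}$.

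*Step 2: adding arcs at sensors of least degree.* Call $i$ *tight* if $|\Gamma_i|=\nu-r(i)$ and $\bar\Gamma_i\ne V$. By (6), a tight sensor has $\Gamma_i=N_G(\{i\})$. For tight $i$, let $a_i$ be a nearest sensor outside $\bar\Gamma_i$, at distance $\delta_i$. Call a tight sensor $i$ *exposed* if every $j\in\Gamma_i$ is the tail of an arc of $G$ whose head is outside $\bar\Gamma_i$.

Obtain $H$ from $H_0$ by adding $a_i\to i$ and $i\to a_i$ for every exposed $i$. In model D, also add $a_i\to i$ for every other tight $i$.

To bound the cost, let $i$ be tight and $j\in\Gamma_i$. Say that $i$ is *close to* $j$ if every sensor within distance $\Omega_{ij}$ of $j$ lies in $\bar\Gamma_i$. At most $\nu$ sensors are close to a given $j$. Indeed, if $i$ is the farthest of them, they all lie in $\bar\Gamma_i\setminus\{j\}$, which has at most $\nu$ elements.

If $i$ is not close to $j$, then $\delta_i\le2\Omega_{ij}$. Consequently, for any arc $e$ of $G$ between $j$ and a sensor outside $\bar\Gamma_i$,
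$$\delta_i\le2\Omega_{ij}+\begin{cases}\Omega_e&\text{if $i$ is close to $j$,}\\0&\text{otherwise.}\end{cases}\tag{7}$$

For each tight $i$, strong connectivity gives an arc $e$ of $G$ entering $\bar\Gamma_i$. Its head $j$ differs from $i$, so $j\in\Gamma_i$. Sum (7) over these choices. The arcs $j\to i$ are distinct arcs of $G$, and each $e$ is charged only by sensors close to its head. Therefore
$$\sum_{i\text{ tight}}\delta_i\le(\nu+2)\,\Omega(G).$$

For exposed $i$, inequality (7) is available for every $j\in\Gamma_i$, with an arc $e$ whose tail is $j$. There are at least $\nu-1$ such $j$. Summing over all these pairs $(i,j)$ gives
$$\sum_{i\text{ exposed}}\delta_i\le\frac{\nu+2}{\nu-1}\,\Omega(G)\le2\,\Omega(G).$$
Thus $\Omega(H)\le(\nu+26)\,\Omega(G)$ in model D, and $\Omega(H)\le26\,\Omega(G)$ in model D⁺.

*Step 3: verifying (3).* Fix $X\neq\emptyset$. Let $I$ be the set of members of $X$ with no $H_0$-neighbor in $X$. Let $B$ be the set of $H_0$-neighbors of $X$ outside $X$. Then
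$$N_H(X)\supseteq(X\setminus I)\cup B,\qquad|B|\ge\nu-r(X),$$
where the inequality follows from (6). This settles the case $I=\emptyset$.

Suppose $|I|\ge2$. The members of $I$ lie in different groups, and all other members of those groups lie in $B$. Hence $|B|\ge(q-1)|I|\ge|I|+\nu$, and (3) holds.

It remains to treat $I=\{i\}$ with $|B|=\nu-r(X)$, where we need one element outside $(X\setminus I)\cup B$. Since $\Gamma_i\subseteq B$,
$$\nu-r(i)\le|\Gamma_i|\le|B|=\nu-r(X)\le\nu-r(i).$$
Thus $B=\Gamma_i$ and $|\Gamma_i|=\nu-r(i)$.

Let $X=\{i\}$. In model D⁺, the extra element is $i\in J_i$. In model D, condition (3) for the complete loopless graph gives $m-1>\nu-r(i)$. So $i$ is tight, and the extra element is $a_i$.

Otherwise, $X'=X\setminus\{i\}$ is nonempty and disjoint from $\bar\Gamma_i$. The set $N_G(X')\setminus X'$ is contained in $B$. By (6), it has at least $\nu-r(X')\ge|B|$ elements, so it equals $B=\Gamma_i$. Hence $i$ is tight and exposed, and $H$ contains both arcs between $i$ and $a_i$. The extra element is $i$ if $a_i\in X$, and $a_i$ if $a_i\notin X$. This proves (a) and (b).

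(*Lower bound*) Let $A$ be the $\nu\times\nu$ zero matrix. At each corner of an equilateral triangle with unit sides, place $\nu$ sensors measuring $x_1,\dots,x_\nu$, respectively. Take the complete graph with loops at each corner, and join the corners by a directed triangle. If $X$ contains $t\ge1$ sensors of some corner, then $r(X)\ge t$ and $|N(X)|\ge|X|+\nu-t$. Hence this graph is feasible, and $\mathrm{OPT}\le3$.

In a feasible loopless graph, (3) with $X=\{i\}$ gives every sensor at least $\nu$ in-neighbors. One of them is at another corner, so $\mathrm{OPT}_0\ge3\nu$. Finally, $\mathrm{OPT}_0$ is finite because $m=3\nu\ge\nu+2$. ∎

## VI. Illustrative Example

Consider the five-sensor example of [2] in model D, where all links have unit cost and $C=I$. The plant has the arcs $x_1\to x_2$, $x_3\to x_2$, $x_3\leftrightarrow x_4$ and $x_4\leftrightarrow x_5$. For generic weights, its nonzero eigenvalues are simple. Its kernel is spanned by $e_2$ and a vector with support $\{1,3,5\}$. Thus $\nu=2$, $r(4)=0$, and $r(i)=1$ for $i\ne4$.

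Without memory, (3) requires three in-neighbors at sensor 4 and two at each other sensor. This certifies by hand that the eleven-link topology reported in [2] is optimal. With memory, (6) requires two incoming links at sensor 4 and one at each other sensor. A directed ring with all loops and one more arc into sensor 4 satisfies (3). Therefore $\mathrm{OPT}=6$, and the price of memorylessness is $11/6$.

## VII. Conclusions

We have bounded the communication cost of removing memory from the sensors when link costs are metric. For cyclic plants, with radio or discerning sensors, the worst-case factor is exactly $7/6$ in the invertible case and exactly $2$ in the singular case. For general plants and discerning sensors, it equals the nullity up to an additive constant, whenever a memoryless design exists. Allowing a discerning sensor to read its own scalar removes this dependence on the nullity.

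We did not optimize the constant $30$. The exact constants for non-cyclic plants remain open. In particular, we do not know whether $7/6$ holds for every invertible plant in model D.
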